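\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ms}{\mathcal M}
\newcommand{\Cs}{\mathcal C}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Is}{\mathcal I}
\newcommand{\mmu}{\bm\mu}
\newcommand{\nnu}{\bm\nu}
\newcommand{\pp}{\mathbf p}
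\newcommand{\qq}{\mathbf q}
\newcommand{\seeapp}{\begin{proof}See Appendix \ref{app:proofs}.\end{proof}}
\title{The rigidity of margin-free dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Call an index of dependence margin-free when the set of matrices it can produce does not depend on the marginal distributions. This paper determines all such indices, for an arbitrary family of margins. Under a continuity condition at a single margin, an index is margin-free if and only if it is a function of the joint law of pivots, that is, of componentwise transformations carrying all margins to one common distribution. Consequently, only constant indices qualify for Bernoulli, categorical or Poisson margins, and two generic margins on a finite set already force this. A second theorem, free of regularity assumptions, classifies the decompositions into margins and dependence under which the dependence of a vector determines that of its sub-vectors. For continuous margins, Sklar's is the only one up to relabelling. For discrete margins there is none, unless the margins are rearrangements of one another. When sub-vectors are replaced by sub-tables, exactly one decomposition that recognises independence remains: the discrete copula defined by $\Is$-projection.
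\end{abstract}

\section{Introduction}\label{sec:intro}

For continuous random vectors, the copula of \citet{Sklar59} has two properties on which multivariate modelling relies. The first is \emph{variation independence}: any copula can be combined with any margins. The second, called \emph{heredity} below, is that the copula of a vector determines the copulas of its sub-vectors. Together they allow one to specify, say, a matrix of pairwise rank correlations before choosing the margins, or to attach a single dependence structure to a whole stochastic process.

For discrete vectors, Sklar's representation no longer separates the dependence from the margins \citep{Marshall96,Genest07}. Following \citet{Yule12}, \citet{Geenens20} proposed to rescale the probability table to uniform margins instead, and \citet{Geenens23} made variation independence part of the very definition of dependence. \citet{Kojadinovic24} developed bivariate inference for this discrete copula. \citet{GKM25} then proved a Sklar-type theorem and a central limit theorem for it on finite supports in any dimension, leaving infinite supports open; see also \citet{Lin26}. The passage beyond two dimensions brings heredity into play, and the discrete copula does not have it (Example \ref{ex:hered}). One may ask whether a better construction would. Failing that, one may hope for a single coefficient whose matrices can be chosen without regard to the discrete margins.

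The tension is familiar for particular parameters. Conditional odds ratios are variation independent of the margins but not hereditary \citep{Fitzmaurice93}, and the reverse holds for the marginal contrasts of \citet{Glonek95}. \citet{Bergsma02} characterised variation independence among marginal log-linear parameterisations. Attainable correlations and odds ratios of binary vectors were studied by \citet{Chaganty06} and \citet{Fontana26}, and attainable concordance matrices by \citet{Hofert19}. The closest general statements are those of \citet{Marshall96}, that an index depending only on Sklar's copula is constant once discrete margins are admitted, and of \citet{Schweizer81}, that for continuous vectors invariance under increasing transformations forces an index to depend only on the copula. Each of these results starts from a prescribed kind of parameter or transformation, and so leaves room for a new construction.

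The main contribution of this paper is Theorem \ref{thm:index}, which prescribes neither. It states that a continuous index has margin-free attainable matrices \emph{only if} it is computed by first transforming each variable to a common distribution. The principle behind the probability integral transform is thus forced by variation independence, which bears on the question of \citet{Mikosch06} as to why margins should be transformed in this way. Theorem \ref{thm:structure} is the counterpart for complete descriptions of dependence, and needs no continuity or measurability. Both questions above then have negative answers, on finite and on infinite supports.

The proofs borrow three ideas. The binary tree in Lemma \ref{lem:tree} is modelled on the counting of types in stability theory \citep{BenYaacov10}, and Lemma \ref{lem:ci} is akin to the model-theoretic description of conditional independence \citep{BenYaacov06}. Pivots are extracted by iterating conditional expectations \citep{Burkholder61}, in the spirit of the common part of \citet{Gacs73}. No result from these works is needed.

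Section \ref{sec:frame} sets out the framework. Section \ref{sec:index} treats indices and Section \ref{sec:structure} treats complete descriptions. Section \ref{sec:app} draws the consequences for discrete and continuous margins, and characterises the discrete copula by a different heredity property. Section \ref{sec:ccl} contains concluding remarks.

\section{Copulas and sub-vectors}\label{sec:frame}

\subsection{Discrete copulas}\label{sec:disc}

Write $[n]=\{1,\dots,n\}$. Let $\pp=(p_{i_1\dots i_d})$ be a positive probability array of format $r_1\times\dots\times r_d$. A \emph{scaling} of $\pp$ is a probability array with entries $p_{i_1\dots i_d}\prod_\ell\alpha^{(\ell)}_{i_\ell}$, all factors being positive. For any positive margins, exactly one scaling of $\pp$ has those margins, and it is the $\Is$-projection of $\pp$ on their Fr\'echet class (\citealp{Csiszar75}; \citealp[Section 3]{GKM25}). The scaling with uniform margins is the \emph{copula array} $\bm\gamma_\pp$. For $d=2$, the correlation between the row and column numbers under $\bm\gamma_\pp$ is Yule's coefficient $\Upsilon$.

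\begin{example}\label{ex:hered}
Consider three binary variables with $p_{ijk}\propto w_kb_{ik}b_{jk}$, where $b_{11}=b_{22}=3$, $b_{12}=b_{21}=1$ and $w_1,w_2>0$. The copula array does not depend on $(w_1,w_2)$. However, the odds ratio of $(X_1,X_2)$ is
\[
\frac{(9w_1+w_2)(w_1+9w_2)}{9(w_1+w_2)^2},
\]
which equals $25/9$ when $w_1=w_2$ and tends to $1$ as $w_2/w_1\to0$. Hence the discrete copula of a vector does not determine those of its pairs.

Working with the pairs directly loses variation independence. For three Bernoulli$(1/2)$ variables, $\Upsilon$ is the ordinary correlation, and $\{\sum_\ell(2X_\ell-1)\}^2\ge1$ gives $\Upsilon_{12}+\Upsilon_{13}+\Upsilon_{23}\ge-1$. Three Bernoulli$(1/3)$ variables can indicate almost disjoint events, and all three coefficients are then close to $-1$. \qed
\end{example}

\subsection{Models and couplings}

Fix a non-empty set $\Ms$ of non-degenerate laws on $\R$, the admissible margins. They may be discrete, continuous or mixed, and $\Ms$ may have as few as two elements. For $\mmu=(\mu_1,\dots,\mu_n)\in\Ms^n$, the Fr\'echet class $\Fs(\mmu)$ is the set of laws on $\R^n$ with margins $\mmu$. It is compact and metrisable under weak convergence.

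The \emph{model} $\Cs$ is any one of the following four sets of laws, of all dimensions and with margins in $\Ms$:
\begin{itemize}\itemsep0pt
\item[(i)] all such laws (the \emph{full model});
\item[(ii)] those having a density with respect to the product of their margins;
\item[(iii)] those for which that density is positive;
\item[(iv)] those for which it is bounded away from $0$ and $\infty$.
\end{itemize}
On finite supports, (iii) and (iv) consist of the positive arrays, so that nothing below hinges on structural zeros. Set $\Cs(\mmu)=\Cs\cap\Fs(\mmu)$.

If $X$ has law $P$ and $I$ is a tuple of distinct indices, $P_I$ denotes the law of $X_I$. Given laws of $(A,C)$ and $(B,C)$ that agree on the possibly empty sub-vector $C$, \emph{gluing} them along $C$ produces the law of $(A,B,C)$ which extends both and makes $A$ and $B$ conditionally independent given $C$.

Let $\kappa\in\Fs(\mu,\nu)$ be the law of a pair $(X,Y)$. Write $\kappa^\top$ for the law of $(Y,X)$, and define $T_\kappa:L^2(\nu)\to L^2(\mu)$ by $T_\kappa g(x)=\E[g(Y)\mid X=x]$. If $P$ has $\ell$th margin $\mu$, let $P\circ_\ell\kappa$ be the law obtained by gluing $P$ and $\kappa$ along $X_\ell=X$ and then substituting $Y$ for $X_\ell$. For a coupling $\lambda$ with first margin $\nu$, put $\kappa\lambda=\kappa\circ_2\lambda$. Then
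\begin{equation}\label{eq:alg}
(P\circ_\ell\kappa)\circ_\ell\lambda=P\circ_\ell(\kappa\lambda),\qquad T_{\kappa\lambda}=T_\kappa T_\lambda,\qquad T_{\kappa^\top}=T_\kappa^*.
\end{equation}

\begin{lemma}\label{lem:basic}
(a) The model $\Cs$ is closed under $P\mapsto P_I$ and under gluing, and $\Cs(\mmu)$ is dense in $\Fs(\mmu)$.

(b) Within a Fr\'echet class, $P_k\to P$ if and only if $\int f_1\otimes\dots\otimes f_n\,dP_k\to\int f_1\otimes\dots\otimes f_n\,dP$ for all bounded Borel functions $f_1,\dots,f_n$.

(c) For fixed margins, $P\circ_\ell\kappa$ is separately continuous in $P$ and in $\kappa$.
\end{lemma}
\seeapp

\section{Margin-free indices}\label{sec:index}

\subsection{Attainable sets}

Fix $d\ge2$. An \emph{index} is a function $\delta$ on the $d$-variate members of $\Cs$, with values in a Banach space whose norm is written $|\cdot|$. It may be a number such as $\Upsilon$, or a whole array such as $\bm\gamma_\pp$. For $P\in\Cs$ of dimension $n\ge d$, let
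\[
\delta[P]=\big(\delta(P_I)\big)_I,
\]
where $I$ runs over the $d$-tuples of distinct elements of $[n]$. When $d=2$, this is the off-diagonal part of the usual matrix of pairwise coefficients.

\begin{definition}\label{def:mf}
The index $\delta$ is margin-free if, for every $n\ge d$, the attainable set $\{\delta[P]:P\in\Cs(\mmu)\}$ is the same for all $\mmu\in\Ms^n$.
\end{definition}

This only requires that values which are jointly possible for some margins be jointly possible for all margins. No rule for passing from one set of margins to another is assumed. In particular, consider any summary $D$, defined in all dimensions, whose range is the same for all margins and such that $D(P)$ determines every $D(P_I)$. Its restriction to dimension $d$ is margin-free.

\begin{condition}\label{cond:cont}
For some $\mu_0\in\Ms$, the restriction of $\delta$ to $\Cs(\mu_0,\dots,\mu_0)$ extends to a continuous function on $\Fs(\mu_0,\dots,\mu_0)$.
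\end{condition}

In the full model, this is a weak form of the continuity axiom of \citet{Scarsini84}. On finite supports, it holds for every continuous function of the copula array, defined on the closed polytope, by taking $\mu_0$ uniform. Nothing is assumed about $\delta$ at the other margins.

\subsection{Neutral couplings}

For $\kappa\in\Cs(\mu,\nu)$, define
\[
s(\kappa)=\sup\big|\delta(P\circ_\ell\kappa)-\delta(P)\big|,
\]
the supremum being over $\ell\in[d]$ and all $d$-variate $P\in\Cs$ with $\ell$th margin $\mu$. It measures how much the index can change when one variable is passed through $\kappa$. The key step is that a single coupling changes the margin while almost preserving the index for all $P$ at once.

\begin{lemma}\label{lem:tree}
Let $\delta$ be margin-free and satisfy Condition \ref{cond:cont}. Then, for all $\mu,\nu\in\Ms$,
\[
\inf_{\kappa\in\Cs(\mu,\nu)}\max\{s(\kappa),s(\kappa^\top)\}=0.
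\]
\end{lemma}
\seeapp

The idea is as follows. Duplicate a variable and give the two copies the margins $\mu$ and $\nu$. If the lemma failed, some new variables would tell the copies apart by a fixed amount, however they were coupled. Repeating this would produce uncountably many well-separated conditional distributions given one countable family of variables, contradicting the separability of $L^1$.

\begin{proposition}\label{prop:neutral}
Let $\delta$ be margin-free and satisfy Condition \ref{cond:cont}. Then $\delta$ extends continuously to each $\Fs(\mmu)$, $\mmu\in\Ms^d$. Call a coupling $\kappa$ \emph{neutral} if the extension satisfies
\[
\delta(P\circ_\ell\kappa)=\delta(P)\qquad\text{and}\qquad\delta(Q\circ_\ell\kappa^\top)=\delta(Q)
\]
for all $\ell$, $P$ and $Q$ for which these expressions are defined. Neutrality is preserved by transposition, composition and limits within a Fr\'echet class. For every $\mu\in\Ms$, the class $\Fs(\mu,\mu_0)$ contains a neutral coupling.
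\end{proposition}
\seeapp

\subsection{Representation by pivots}

A \emph{system of pivots} consists of a law $\omega$ on $\R$, possibly degenerate, and Borel maps $\varphi_\mu:\R\to\R$, $\mu\in\Ms$, such that $\varphi_\mu(X)$ has law $\omega$ whenever $X$ has law $\mu$. The \emph{pivot law} of $P\in\Fs(\mmu)$ is
\[
P^\varphi=\text{law of }\big(\varphi_{\mu_1}(X_1),\dots,\varphi_{\mu_n}(X_n)\big)\quad\text{when $X$ has law $P$}.
\]
For continuous margins with distribution functions $F_\mu$, the choice $\varphi_\mu=F_\mu$ gives the copula. The choice $\varphi_\mu=\mathbf 1\{F_\mu>1/2\}$ gives the table underlying Blomqvist's coefficient.

\begin{theorem}\label{thm:index}
An index $\delta$ satisfying Condition \ref{cond:cont} is margin-free if and only if there are a system of pivots and a function $\delta_\omega$ on $\Fs(\omega,\dots,\omega)$ such that
\[
\delta(P)=\delta_\omega(P^\varphi)\qquad\text{for every $d$-variate }P\in\Cs.
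\]
\end{theorem}
\seeapp

\begin{remark}\label{rem:sharp}
Neither Condition \ref{cond:cont} nor the use of all $n$ can be dropped. Let $\Ms$ consist of all non-degenerate Bernoulli laws, so that all pivots are almost surely constant. Put $\theta=\operatorname{Cov}(X_1,X_2)/(\operatorname{Var}X_1\operatorname{Var}X_2)$. If $\sum_{i<j}|\theta_{ij}|<1$, then
\[
1+\sum_{i<j}\theta_{ij}(x_i-\pi_i)(x_j-\pi_j)
\]
is a positive density with respect to the product of the Bernoulli$(\pi_i)$ laws. It preserves these margins and has pairwise coefficients $\theta_{ij}$. Hence the discontinuous index $\operatorname{sign}\theta$ is margin-free. Likewise, $\theta$ truncated to $[-N^{-2},N^{-2}]$ is continuous and non-constant, and its attainable sets are free of the margins for all $n\le N$. \qed
\end{remark}

\begin{remark}
It also matters that the components may have different margins. Let $\mu_\pi$ be the law of $BZ$, for independent $B\sim\text{Bernoulli}(\pi)$ and standard normal $Z$. Multiplying a Gaussian vector by a common $B$ shows that every correlation matrix is attainable in $\Fs(\mu_\pi,\dots,\mu_\pi)$, whatever $\pi\in(0,1)$. Yet pivots representing Pearson's correlation would have to be essentially injective, since two conditionally independent copies of a variable given its pivot would have correlation one. Such pivots cannot carry atoms of different masses to a common law $\omega$. \qed
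\end{remark}

\section{Margin-free dependence structures}\label{sec:structure}

We turn to descriptions which, together with the margins, identify the joint law. Following \citet{Geenens20,Geenens23}, such a description amounts to a rule that says when two laws have the same dependence.

\begin{definition}\label{def:sklar}
A Sklar relation is an equivalence relation $\sim$ on $\Cs$, relating only laws of equal dimension, such that
\begin{itemize}
\item[(S)] for every $n$ and $\mmu\in\Ms^n$, each class of $n$-variate laws has exactly one member in $\Cs(\mmu)$.
\end{itemize}
It is hereditary if moreover
\begin{itemize}
\item[(H)] $P\sim Q$ implies $P_I\sim Q_I$ for every increasing tuple $I$.
\end{itemize}
\end{definition}

Having the same copula is a hereditary Sklar relation for continuous margins. Having the same copula array is a Sklar relation for positive margins on $[r]$ in model (iii). The definition involves no topology and does not mention independence. Nevertheless, we have:

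\begin{lemma}\label{lem:ci}
Let $\sim$ be a hereditary Sklar relation and $P\sim Q$. Let $A,B,C$ be disjoint index sets, with $C$ possibly empty. If $X_A$ and $X_B$ are conditionally independent given $X_C$ under $P$, then they are so under $Q$.
\end{lemma}
\seeapp

Call a system of pivots \emph{invertible} if, for each $\mu$, there is a Borel map $\psi_\mu$ with $\psi_\mu(\varphi_\mu(x))=x$ for $\mu$-almost every $x$. Each $\varphi_\mu$ is then an isomorphism between the probability spaces $(\R,\mu)$ and $(\R,\omega)$.

\begin{theorem}\label{thm:structure}
A relation $\sim$ on $\Cs$ is a hereditary Sklar relation if and only if there is an invertible system of pivots such that
\[
P\sim Q\iff P^\varphi=Q^\varphi.
\]
In that case $\omega$ may be taken to be any member of $\Ms$, with $\varphi_\omega$ the identity.
\end{theorem}
\seeapp

\section{Applications}\label{sec:app}

\subsection{Discrete margins}

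\begin{corollary}\label{cor:discrete}
(a) A non-constant margin-free index satisfying Condition \ref{cond:cont} exists if and only if there is $t\in(0,1)$ such that every $\mu\in\Ms$ gives probability exactly $t$ to some Borel set.

(b) A hereditary Sklar relation exists if and only if all members of $\Ms$ have the same atom masses, counted with multiplicity.
\end{corollary}
\seeapp

The criterion in (a) fails as soon as $\Ms$ contains Bernoulli$(\pi)$ and Bernoulli$(\pi')$ with $\pi'\notin\{\pi,1-\pi\}$, however close $\pi$ and $\pi'$ are. It also fails when $\Ms$ contains two probability vectors on $[r]$ with no common partial sum in $(0,1)$, as is the case for all pairs outside finitely many hyperplanes. Thus the behaviour of $\Upsilon$ in Example \ref{ex:hered} cannot be corrected by redefining the coefficient, nor by keeping the margins close to uniform.

The criterion fails as well when the largest atoms of the members of $\Ms$ come arbitrarily close to one. This covers the Poisson, geometric and negative binomial families. Whichever way the discrete copula is extended to counts, it cannot be both variation independent and hereditary.

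\begin{remark}
For discrete margins, relaxing Definition \ref{def:sklar} restores familiar constructions. Equality of checkerboard copulas satisfies (H), and satisfies (S) with `at most one' in place of `exactly one'. Equality of copula arrays satisfies (S) but not (H). Latent Gaussian models escape Corollary \ref{cor:discrete} because they describe only a parametric part of each Fr\'echet class. \qed
\end{remark}

\subsection{A characterisation of Sklar's copula}

Let $\Ms$ be the set of all continuous laws, and take $\omega$ uniform on $[0,1]$. An invertible pivot is of the form $\chi_\mu\circ F_\mu$, where $\chi_\mu$ is an invertible measure-preserving map of $[0,1]$. By Theorem \ref{thm:structure}, every hereditary Sklar relation is therefore Sklar's own, up to a relabelling of the values of each variable. A mild reference to the order of $\R$ removes the relabelling.

\begin{corollary}\label{cor:sklar}
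Let $\Ms$ be the set of all continuous laws.

(a) Having the same copula is the only hereditary Sklar relation under which every law equivalent to a positively quadrant dependent bivariate law is positively quadrant dependent.

(b) In the full model, let $\delta$ be a real-valued bivariate margin-free index satisfying Condition \ref{cond:cont}. If $\delta$ equals $1$ exactly at the comonotone laws, then it is a function of the copula.
\end{corollary}
\seeapp

Invariance under increasing transformations, which is the hypothesis of \citet{Schweizer81}, is here a conclusion.

\subsection{A characterisation of the discrete copula}

One may also pass to a sub-population, by discarding categories instead of variables. Asking dependence to be inherited under this operation singles out the other classical construction. The next statement is close in spirit to the arguments of \citet{Edwards63} and \citet{Geenens23}, which assume that dependence is a function of either family of conditional distributions, and to the axioms of \citet{Balinski89} for biproportional scaling.

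\begin{proposition}\label{prop:yule}
Fix $d\ge2$. For each format $r_1\times\dots\times r_d$ with all $r_\ell\ge2$, let $\sim$ be an equivalence relation on the positive probability arrays, each class containing exactly one array with any given positive margins. Suppose that whenever $\pp\sim\qq$:
\begin{itemize}\itemsep0pt
\item[(a)] deleting the same categories from $\pp$ and $\qq$, keeping at least two per variable, and renormalising gives equivalent arrays;
\item[(b)] a component independent of all the others jointly under $\pp$ is so under $\qq$.
\end{itemize}
Then $\pp\sim\qq$ if and only if $\bm\gamma_\pp=\bm\gamma_\qq$. Conversely, this relation has all the stated properties.
\end{proposition}
\seeapp

\section{Conclusion}\label{sec:ccl}

Theorems \ref{thm:index} and \ref{thm:structure} show that dependence can be freed from the margins, consistently across sub-vectors, only by transforming each variable to a common distribution. Continuous margins allow this without loss of information, and the outcome is Sklar's copula. The usual discrete families allow only constant transformations. The failure of heredity for the copula array of \citet{GKM25} is therefore shared by every possible competitor satisfying (S), and Proposition \ref{prop:yule} identifies the consistency property that distinguishes it from them.

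The results are qualitative. They do not say how large the discrepancy between attainable sets must be, nor in which dimension it first appears. By Remark \ref{rem:sharp}, that dimension cannot be bounded uniformly over continuous indices. Sharp bounds in terms of a modulus of continuity remain to be found.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Lemma \ref{lem:basic}}

(a) Densities are taken with respect to products of margins. Integrating out coordinates preserves positivity and bounds. Gluing densities $p(a,c)$ and $q(b,c)$ with common marginal density $m(c)$ gives the density $p(a,c)q(b,c)/m(c)$ on $\{m>0\}$. Hence all four models are closed under both operations.

Given $P\in\Fs(\mmu)$, partition $\R$ into finitely many intervals. Within each resulting cell of $\R^n$, redistribute the mass of $P$ proportionally to $\bigotimes_\ell\mu_\ell$. This preserves the margins and gives a bounded density. Mixing in a small multiple of $\bigotimes_\ell\mu_\ell$ gives a member of model (iv). These laws converge to $P$ as the partition becomes fine on compact sets and the mixing weight tends to zero.

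(b) Each $f_\ell$ can be approximated in $L^1(\mu_\ell)$ by continuous functions with the same bound. Since the margins are fixed, the resulting error in the integral is small uniformly over the Fr\'echet class. This proves necessity. Sufficiency follows from compactness, because the integrals in question determine a law.

(c) Put $g(x)=\E_P[\prod_{j\ne\ell}f_j(X_j)\mid X_\ell=x]$. Then
\[
\int\bigotimes_jf_j\,d(P\circ_\ell\kappa)=\E_P\Big[T_\kappa f_\ell(X_\ell)\prod_{j\ne\ell}f_j(X_j)\Big]=\int g\otimes f_\ell\,d\kappa .
\]
Apply (b) to the middle expression when $\kappa$ is fixed, and to the last one when $P$ is fixed. \qed

\subsection*{Proof of Lemma \ref{lem:tree}}

Suppose, on the contrary, that for some $\varepsilon>0$,
\begin{equation}\label{eq:contra}
\max\{s(\kappa),s(\kappa^\top)\}>\varepsilon\qquad\text{for all }\kappa\in\Cs(\mu,\nu).
\end{equation}
Call a random vector \emph{standard} if its law belongs to $\Cs$ and all its margins are $\mu_0$. We apply $\delta$ and $\delta[\cdot]$ to random vectors through their laws. For a variable $X$ and a $(d-1)$-vector $W$, let $\delta_\ell(X,W)$ be the index of the vector obtained by inserting $X$ into $W$ at position $\ell$.

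\emph{Step 1: splitting one variable.} Let $(V,X)$ be standard, where $V$ has at least $d-1$ components. We claim that there are a standard vector $(\widetilde V,X^0,X^1,W)$ and $\ell\in[d]$ such that
\begin{equation}\label{eq:split}
\delta[\widetilde V,X^0]=\delta[\widetilde V,X^1]=\delta[V,X],\qquad|\delta_\ell(X^0,W)-\delta_\ell(X^1,W)|>\varepsilon .
\end{equation}
Glue two copies of $(V,X)$ along $V$ to obtain $(V,X,X')$. As $\delta$ is margin-free, there is a vector $(V',Y,Y')$ with law in $\Cs$ and $\delta[V',Y,Y']=\delta[V,X,X']$, in which $Y$ has law $\mu$ and $Y'$ has law $\nu$. Let $\kappa\in\Cs(\mu,\nu)$ be the law of $(Y,Y')$.

Suppose first that $s(\kappa)>\varepsilon$. Choose $\ell$ and $P$ with $|\delta(P\circ_\ell\kappa)-\delta(P)|>\varepsilon$. Glue $P$ to $(V',Y,Y')$ by identifying its $\ell$th component with $Y$, and call its other components $W'$. Then $\delta_\ell(Y,W')=\delta(P)$ and $\delta_\ell(Y',W')=\delta(P\circ_\ell\kappa)$. Otherwise \eqref{eq:contra} gives $s(\kappa^\top)>\varepsilon$, and we glue along $Y'$ in the same way. In both cases $(V',Y,Y',W')$ has law in $\Cs$ and satisfies the relations \eqref{eq:split}. A second use of margin-freeness replaces it by a standard vector with the same array of indices. This proves the claim.

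\emph{Step 2: a binary tree.} Let $t$ range over the finite binary words, with length $|t|$. We construct positions $\ell_t\in[d]$ and values $a_{t0},a_{t1}$ with $|a_{t0}-a_{t1}|>\varepsilon$ such that the following holds. For every $m\ge0$, some standard vector contains disjoint blocks $X^m_u$ ($|u|=m$) and $W^m_t$ ($|t|<m$), of dimensions $1$ and $d-1$ respectively, satisfying
\begin{equation}\label{eq:tree}
\delta_{\ell_t}(X^m_u,W^m_t)=a_{tj}\qquad\text{whenever $j\in\{0,1\}$ and $tj$ is a prefix of $u$.}
\end{equation}
For $m=0$, take $d$ independent variables with law $\mu_0$, and label one of them by the empty word. To pass from $m$ to $m+1$, apply Step 1 to each of the $2^m$ variables $X^m_u$ in turn, with $V$ consisting of all the other variables then present. Label the two new variables by $u0$ and $u1$ and the new block $W$ by $u$. Record the position $\ell_u$ and the two values $a_{u0},a_{u1}$ in the inequality of \eqref{eq:split}. By the equalities in \eqref{eq:split}, every value recorded earlier is preserved, and those involving the split variable hold for both of its successors. Hence \eqref{eq:tree} holds for $m+1$.

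\emph{Step 3: passage to the limit.} Set $W^m_t=0$ for $|t|\ge m$. The laws of the countable families $W^m=(W^m_t)_t$ are tight, as each coordinate is either zero or has law $\mu_0$. Fix a subsequence along which they converge to a law $\Lambda$.

For an infinite binary sequence $\sigma$, let $\sigma|m$ be its prefix of length $m$. Let $\Lambda_\sigma$ be a limit point, along the fixed subsequence, of the laws of $(X^m_{\sigma|m},W^m)$. Write $(X,W)$ for the coordinates. Under every $\Lambda_\sigma$, the family $W$ has the same law $\Lambda$. The law $\Lambda_{\sigma,t}$ of $(X,W_t)$ belongs to $\Fs(\mu_0,\dots,\mu_0)$. For the continuous extension of Condition \ref{cond:cont}, \eqref{eq:tree} gives
\begin{equation}\label{eq:limit}
\delta_{\ell_t}(\Lambda_{\sigma,t})=a_{tj}\qquad\text{whenever $tj$ is a prefix of $\sigma$.}
\end{equation}

\emph{Step 4: separability.} For rational $x$, let $G_\sigma^x=\Lambda_\sigma(X\le x\mid W)\in L^1(\Lambda)$. Then $G_\sigma=(G^x_\sigma)_{x\in\mathbb Q}$ lies in the space $L^1(\Lambda)^{\mathbb Q}$, which is metrisable and has a countable base. There are uncountably many $\sigma$, so they cannot each have a basic neighbourhood of $G_\sigma$ that contains no $G_\tau$ with $\tau\ne\sigma$. Hence there are $\sigma$ and $\sigma_k\ne\sigma$ with $G_{\sigma_k}\to G_\sigma$.

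Let $t_k$ be the longest common prefix of $\sigma_k$ and $\sigma$. Along a subsequence, $\ell_{t_k}$ equals a constant $\ell$, while $\Lambda_{\sigma,t_k}\to Q$ and $\Lambda_{\sigma_k,t_k}\to Q'$. By \eqref{eq:limit} and continuity, $|\delta_\ell(Q)-\delta_\ell(Q')|\ge\varepsilon$. On the other hand, for rational $x$ and any product $g=g_1\otimes\dots\otimes g_{d-1}$ of bounded Borel functions,
\[
\Big|\int\mathbf 1_{(-\infty,x]}\otimes g\;d(\Lambda_{\sigma,t_k}-\Lambda_{\sigma_k,t_k})\Big|\le\|g\|_\infty\,\|G^x_\sigma-G^x_{\sigma_k}\|_{L^1(\Lambda)}\longrightarrow0 .
\]
By Lemma \ref{lem:basic}(b), $Q$ and $Q'$ agree on all these test functions. Thus $Q=Q'$, a contradiction. \qed

\subsection*{Proof of Proposition \ref{prop:neutral}}

By Lemma \ref{lem:tree}, choose $\kappa_{\mu,k}\in\Cs(\mu,\mu_0)$ with $s(\kappa_{\mu,k})\le1/k$ and $s(\kappa_{\mu,k}^\top)\le1/k$. For $\mmu\in\Ms^d$ and $P\in\Fs(\mmu)$, let
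\[
h_k(P)=\delta\big(P\circ_1\kappa_{\mu_1,k}\circ_2\cdots\circ_d\kappa_{\mu_d,k}\big),
\]
where the operations are performed from left to right and $\delta$ is extended as in Condition \ref{cond:cont}. By Lemma \ref{lem:basic}(c), $h_k$ is continuous on $\Fs(\mmu)$. For $P\in\Cs(\mmu)$, all the intermediate laws belong to $\Cs$, so that $|h_k(P)-\delta(P)|\le d/k$. Since $\Cs(\mmu)$ is dense, the $h_k$ converge uniformly on $\Fs(\mmu)$ to a continuous extension of $\delta$.

Neutrality is preserved by transposition by definition, by composition because of \eqref{eq:alg}, and by limits because of Lemma \ref{lem:basic}(c). Finally, let $\kappa_\mu$ be a limit point of $(\kappa_{\mu,k})_k$. For $P\in\Cs$, continuity in the coupling gives $\delta(P\circ_\ell\kappa_\mu)=\delta(P)$. Density and continuity in $P$ extend this to the whole Fr\'echet class. The same argument applies to $\kappa_\mu^\top$, so $\kappa_\mu$ is neutral. \qed

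\subsection*{Proof of Theorem \ref{thm:index}}

\emph{Sufficiency.} Let $P\in\Cs(\mmu)$ and $\nnu\in\Ms^n$. Draw $U$ from $P^\varphi$. Given $U$, draw $Y_1,\dots,Y_n$ independently, with $Y_\ell$ following $\nu_\ell$ conditioned on $\varphi_{\nu_\ell}=U_\ell$. The law $Q$ of $Y$ has margins $\nnu$ and $Q^\varphi=P^\varphi$. If $P$ has density $p$, then $P^\varphi$ has a density $\bar p$ with respect to $\omega^{\otimes n}$, namely the conditional expectation of $p$ given the pivots under $\bigotimes_\ell\mu_\ell$. In that case $Q$ has density $\bar p(\varphi_{\nu_1}(y_1),\dots,\varphi_{\nu_n}(y_n))$. Positivity and bounds are inherited, so $Q\in\Cs(\nnu)$. Since $\delta[Q]=\delta[P]$, the index is margin-free.

\emph{Necessity.} Extend $\delta$ as in Proposition \ref{prop:neutral}. All $\sigma$-fields below consist of Borel sets and contain the Borel $\mu_0$-null sets. For such a $\sigma$-field $\Gs$, let $E_\Gs$ be the conditional expectation operator on $L^2(\mu_0)$. Let $e_\Gs\in\Fs(\mu_0,\mu_0)$ be the law of two conditionally independent copies given $\Gs$, so that $T_{e_\Gs}=E_\Gs$. Call $\Gs$ neutral if $e_\Gs$ is neutral. The Borel $\sigma$-field is neutral.

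\emph{Step 1: a neutral coupling yields a neutral $\sigma$-field.} Let $\kappa\in\Fs(\mu_0,\nu)$ be neutral. Let $(X,X')$ have law $\kappa\kappa^\top$, and define
\[
\Gs_\kappa=\{A:\mathbf 1_A(X)=\mathbf 1_A(X')\text{ a.s.}\},\qquad S=T_\kappa T_\kappa^*.
\]
The operator $S$ is self-adjoint with spectrum in $[0,1]$, and
\[
\tfrac12\E\{f(X)-f(X')\}^2=\langle f,f-Sf\rangle=\|f\|_2^2-\|T_\kappa^*f\|_2^2 .
\]
Consequently
\begin{equation}\label{eq:fix}
f\in L^2(\Gs_\kappa)\iff Sf=f\iff\|T_\kappa^*f\|_2=\|f\|_2 .
\end{equation}
By the spectral theorem, $S^k$ converges strongly to the orthogonal projection on its fixed space, which is $E_{\Gs_\kappa}$. By Lemma \ref{lem:basic}(b), the neutral couplings $(\kappa\kappa^\top)^k$ converge to $e_{\Gs_\kappa}$. Hence $\Gs_\kappa$ is neutral.

\emph{Step 2: there is a smallest neutral $\sigma$-field.} Let $\Gs$ and $\Hs$ be neutral, and apply Step 1 to $\kappa=e_\Gs e_\Hs$. We have $\|E_\Hs E_\Gs f\|_2=\|f\|_2$ exactly when $f$ is measurable with respect to both $\Gs$ and $\Hs$. Therefore $\Gs\cap\Hs=\Gs_\kappa$ is neutral.

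Let $(f_i)$ be dense in the unit ball of $L^2(\mu_0)$, and put $J(\Gs)=\sum_i2^{-i}\|E_\Gs f_i\|_2^2$. This functional is strictly increasing under inclusion. Choose neutral $\sigma$-fields along which $J$ tends to its infimum over all neutral $\sigma$-fields. By taking finite intersections, we may assume that they decrease. Their intersection $\Gs_0$ is neutral, by reverse martingale convergence and closure under limits, and it minimises $J$. For any neutral $\Hs$, the $\sigma$-field $\Gs_0\cap\Hs$ is neutral, so minimality forces $\Gs_0\subseteq\Hs$.

\emph{Step 3: the pivots.} By separability, $\Gs_0$ is generated up to null sets by countably many sets $A_i$, and hence by the bounded function $\varphi_0=\sum_i3^{-i}\mathbf 1_{A_i}$. Let $\omega$ be the law of $\varphi_0$ under $\mu_0$. For $\mu\in\Ms$, take a neutral $\kappa_\mu\in\Fs(\mu,\mu_0)$ and define
\[
\lambda_\mu=\kappa_\mu e_{\Gs_0},\qquad\varphi_\mu=T_{\lambda_\mu}\varphi_0 .
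\]
The coupling $\lambda_\mu^\top$ is neutral, so Steps 1 and 2 give $\Gs_0\subseteq\Gs_{\lambda_\mu^\top}$. By \eqref{eq:fix}, $\|\varphi_\mu\|_{L^2(\mu)}=\|\varphi_0\|_{L^2(\mu_0)}$. If $(X,Y)$ has law $\lambda_\mu$, then $\varphi_\mu(X)=\E[\varphi_0(Y)\mid X]$, and equality of the norms implies
\begin{equation}\label{eq:common}
\varphi_\mu(X)=\varphi_0(Y)\quad\text{a.s.}
\end{equation}
Thus the maps $\varphi_\mu$ form a system of pivots with common law $\omega$.

For a bounded Borel function $g$, write $E_{\Gs_0}g=\bar g\circ\varphi_0$, where $\bar g$ does not depend on $\mu$. Since $T_{\lambda_\mu}=T_{\lambda_\mu}E_{\Gs_0}$, relation \eqref{eq:common} gives $T_{\lambda_\mu}g=\bar g\circ\varphi_\mu$. Now let $P\in\Fs(\mmu)$ be $d$-variate, and put $P^*=P\circ_1\lambda_{\mu_1}\circ_2\cdots\circ_d\lambda_{\mu_d}$. By neutrality, $\delta(P)=\delta(P^*)$. Moreover,
\[
\int g_1\otimes\dots\otimes g_d\,dP^*=\E_P\prod_{\ell=1}^d\bar g_\ell\big(\varphi_{\mu_\ell}(X_\ell)\big)=\int\bar g_1\otimes\dots\otimes\bar g_d\,dP^\varphi .
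\]
Hence $P^*$, and with it $\delta(P)$, is determined by $P^\varphi$ alone. \qed

\subsection*{Proof of Lemma \ref{lem:ci}}

Let $P$ and $Q$ have margins $\mmu$ and $\nnu$. By (H), we may assume that $A$, $B$ and $C$ exhaust the indices. We use repeatedly that, by (S), equivalent laws with the same margins are equal.

Fix $m\ge1$. Replace each index $j\in B$, in its place, by $m$ consecutive indices $(j,1),\dots,(j,m)$, and let $B_k=\{(j,k):j\in B\}$. All the sub-vectors below then appear in their original order. Extend $\mmu$ and $\nnu$ by giving $(j,k)$ the margin of $j$.

Glue $m$ copies of $Q_{B\cup C}$ along $C$ to obtain a law $Q'$ indexed by $B_1\cup\dots\cup B_m\cup C$. Let $P'\sim Q'$ have the $\mmu$-margins. By (H), $P'_{B_k\cup C}\sim Q_{B\cup C}\sim P_{B\cup C}$, so $P'_{B_k\cup C}=P_{B\cup C}$ for every $k$. Glue $P'$ and $P_{A\cup C}$ along $C$ to obtain $P''$. The conditional independence under $P$ gives $P''_{A\cup B_k\cup C}=P$ for every $k$.

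Let $Q''\sim P''$ have the $\nnu$-margins. By (H) and (S), its marginal on each $A\cup B_k\cup C$ is $Q$, and its marginal on $B_1\cup\dots\cup B_m\cup C$ is $Q'$. Take bounded Borel functions $f(x_A,x_C)$ and $g(x_B,x_C)$ with $\E_Q[g\mid X_C]=0$. The variables $g(X_{B_k},X_C)$ are orthogonal under $Q'$, whence
\[
|\E_Q[fg]|=\Big|\E_{Q''}\Big[f(X_A,X_C)\,\frac1m\sum_{k=1}^mg(X_{B_k},X_C)\Big]\Big|\le\frac{\|f\|_\infty\|g\|_\infty}{\sqrt m}.
\]
Letting $m\to\infty$ gives $\E_Q[fg]=0$, which is the required conditional independence. \qed

\subsection*{Proof of Theorem \ref{thm:structure}}

Componentwise isomorphisms give bijections between the sets $\Cs(\mmu)$ of a given dimension, and they commute with taking sub-vectors. This proves sufficiency.

Conversely, let $\sim$ be a hereditary Sklar relation. Fix $\omega\in\Ms$, and let $P^\circ$ be the law equivalent to $P$ whose margins all equal $\omega$. As $\omega$ is non-degenerate, there is a bounded function $a$ with $\int a\,d\omega=0$ and $\int a^2\,d\omega=1$. For $\mu\in\Ms$, let
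\[
f_\mu=c\Big(\arctan-\int\arctan\,d\mu\Big),\qquad c=\frac1{4\|a\|_\infty}.
\]
This function is injective and $\|f_\mu\|_\infty\|a\|_\infty<1$. Let $\alpha_\mu\in\Cs(\mu,\omega)$ have density $1+f_\mu(x)a(z)$, so that $T_{\alpha_\mu}a=f_\mu$. Let $\beta_\mu$ be the member of $\Cs(\mu,\omega)$ with $\beta_\mu^\circ=\alpha_\omega$. Define the bounded functions $g_\mu=T_{\beta_\mu}a$ and $h_\mu=T_{\alpha_\mu^\circ}a$.

Let $X$ have law $P\in\Cs(\mmu)$, and fix integers $j_\ell,k_\ell\ge0$ for $\ell\in[n]$. By successive gluings along single components, attach to each $X_\ell$ first $j_\ell$ variables through $\alpha_{\mu_\ell}$ and then $k_\ell$ variables through $\beta_{\mu_\ell}$. Let $R\in\Cs$ be the law of the resulting vector $(X,Z_1,\dots,Z_K)$, and let $(U,Z'_1,\dots,Z'_K)$ have law $R^\circ$.

By (H) and (S), $U$ has law $P^\circ$. If $Z_i$ was attached to $X_\ell$, then $(U_\ell,Z_i')$ has law $\alpha_{\mu_\ell}^\circ$ or $\alpha_\omega$, according to the coupling used. By Lemma \ref{lem:ci}, $Z'_i$ is conditionally independent, given $U_\ell$, of all the other variables preceding it. Finally, $(Z_i)_i$ and $(Z_i')_i$ are equivalent and have all margins equal to $\omega$, so they have the same law. Computing $\E\prod_ia(Z_i)=\E\prod_ia(Z'_i)$ by conditioning therefore gives
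\[
\E\prod_{\ell=1}^nf_{\mu_\ell}(X_\ell)^{j_\ell}g_{\mu_\ell}(X_\ell)^{k_\ell}=\E\prod_{\ell=1}^nh_{\mu_\ell}(U_\ell)^{j_\ell}f_\omega(U_\ell)^{k_\ell}.
\]
The law of a bounded random vector is determined by its mixed moments, so
\[
\big(f_{\mu_\ell}(X_\ell),g_{\mu_\ell}(X_\ell)\big)_{\ell\in[n]}\overset{d}{=}\big(h_{\mu_\ell}(U_\ell),f_\omega(U_\ell)\big)_{\ell\in[n]} .
\]
Taking $n=1$ shows that $\varphi_\mu=f_\omega^{-1}\circ g_\mu$ is defined $\mu$-almost everywhere and that $\psi_\mu=f_\mu^{-1}\circ h_\mu$ is defined $\omega$-almost everywhere. Applying the inverses yields
\[
\big(X_\ell,\varphi_{\mu_\ell}(X_\ell)\big)_{\ell\in[n]}\overset{d}{=}\big(\psi_{\mu_\ell}(U_\ell),U_\ell\big)_{\ell\in[n]} .
\]
Hence $\varphi_\mu$ carries $\mu$ to $\omega$, the map $\psi_\mu\circ\varphi_\mu$ is $\mu$-almost everywhere the identity, and $P^\varphi=P^\circ$. Since $P\sim Q$ if and only if $P^\circ=Q^\circ$, the representation follows. Lastly, $\beta_\omega=\alpha_\omega$, so $\varphi_\omega$ is the identity. \qed

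\subsection*{Proof of Corollary \ref{cor:discrete}}

(a) If $\delta$ is non-constant, the law $\omega$ of Theorem \ref{thm:index} is non-degenerate. Choose $A$ with $t=\omega(A)\in(0,1)$. Then $\mu(\varphi_\mu^{-1}A)=t$ for all $\mu$. Conversely, if $\mu(A_\mu)=t$ for all $\mu$, the indicators of the sets $A_\mu$ are pivots. The index $\delta(P)=P(X_1\in A_{\mu_1},X_2\in A_{\mu_2})$ is then margin-free, and it is continuous by Lemma \ref{lem:basic}(b). It takes the values $t^2$ and $t$ on $\Fs(\mu,\dots,\mu)$, so by density it is non-constant on $\Cs$.

(b) Invertible pivots match atoms with atoms of the same mass, so necessity follows from Theorem \ref{thm:structure}. Conversely, suppose that the atom masses agree. Send the atoms to $2,3,\dots$ in order of non-increasing mass. Send the continuous part, if there is one, to $[0,1]$ by its normalised distribution function. This defines an invertible system of pivots. \qed

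\subsection*{Proof of Corollary \ref{cor:sklar}}

(a) Equality of copulas has the stated property. For uniqueness, apply Theorem \ref{thm:structure} with $\omega$ uniform. Fix $\mu$ and put $\chi=\varphi_\mu\circ F_\mu^{-1}$, an invertible measure-preserving map of $[0,1]$. For $t\in(0,1)$, let $B=\{u:\chi^{-1}(u)\le t\}$ and $f=\mathbf 1_{[0,t]}-\mathbf 1_B$. As $\omega(B)=t$, we have $\int_0^1f=0$ and $\int_0^uf\ge0$ for all $u$. The copula with density $1+\frac12f(u)(1-2v)$ therefore belongs to $\Cs$ and is positively quadrant dependent.

The equivalent law with margins $(\mu,\omega)$ has copula density $1+\frac12f(\chi(u))(1-2v)$. Its positive quadrant dependence gives
\[
0\le\int_0^tf\circ\chi=\int_Bf=\omega(B\cap[0,t])-t .
\]
Thus $B=[0,t]$ up to a null set. As this holds for every rational $t$, the map $\chi$ is the identity almost everywhere, and $\varphi_\mu=F_\mu$.

(b) Take the pivots of Theorem \ref{thm:index}, and let $\varphi_*$ be the one attached to the uniform law. For $\mu\in\Ms$, gluing along the common value of the pivots gives a pair $(X,U)$ with $X$ of law $\mu$, $U$ uniform and $\varphi_\mu(X)=\varphi_*(U)$. This pair has the same pivot law as $(U,U)$. Its index is therefore $1$, so it is comonotone and $U=F_\mu(X)$. Hence $\varphi_\mu=\varphi_*\circ F_\mu$ $\mu$-almost everywhere, and $P^\varphi$ is determined by the copula of $P$. \qed

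\subsection*{Proof of Proposition \ref{prop:yule}}

Scaling commutes with the deletion of categories and preserves the independence in (b). Together with Section \ref{sec:disc}, this proves the converse statement.

Now let $\sim$ have the stated properties. Let $\pp'$ be obtained from $\pp$ by multiplying the slice $\{i_\ell=i\}$ by $c>0$ and renormalising. Form $\widetilde\pp$ from $\pp$ by inserting, directly after that slice, a new one equal to $c$ times it, and renormalising. Let $\widetilde\qq\sim\widetilde\pp$ have uniform margins.

In the sub-table of $\widetilde\pp$ formed by these two slices, the $\ell$th component is independent of the others. By (a) and (b), the same holds for $\widetilde\qq$. The two slices of $\widetilde\qq$ are thus proportional, and as they have the same mass they are equal. Deleting either of them gives the same array $\qq$. The corresponding deletions from $\widetilde\pp$ give $\pp$ and $\pp'$, so (a) yields $\pp\sim\qq\sim\pp'$.

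It follows that the class of $\pp$ contains all scalings of $\pp$. These already include one array for every choice of positive margins, so the class contains nothing else. \qed

\end{document}
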